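# The entropy cost of exact Bayesian sampling from bounded minibatches

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient samplers imitate a particle in thermal equilibrium, with the posterior as its Boltzmann distribution. We ask when this equilibrium can be reached exactly, and what it costs to do without it. We consider all Markov chains on the network weights that read at most $m$ of the $M$ training examples per step. Such a chain is *exact* if it preserves the posterior of every dataset whose per-example gradients are bounded by $G$. No convexity is assumed.

An exact chain that moves can obey detailed balance if and only if $m\ge M/2$, whereas out of equilibrium one example is enough. For $m<M/4$ we determine the price. Among exact chains with steps of order $h\le 1/(4G)$, the least worst-case entropy production per step lies between $(cGh/m)^{4m-2}$ and $(CGh/m)^{4m-2}$, where $c$ depends only on the dimension and $C$ is absolute. In terms of the learning rate $\eta\propto h^2$, the law is $\eta^{2m-1}$.

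Approximate samplers obey a related trade-off. At fixed $m<M/2$, an equilibrium sampler with worst-case bias $\varepsilon$ has a relaxation time at least of order $\varepsilon^{-2/(2m+1)}$. Finally, we classify the exact updates whose displacement depends only on the minibatch gradient. Under mild conditions on the noise, no such update is exact when three or more batches per epoch are drawn without replacement.

## 1 Introduction

Bayesian machine learning calls for an ensemble of networks drawn from a posterior distribution. For large datasets, the ensemble has to be built while looking at a few examples at a time. The standard method, stochastic gradient Langevin dynamics (SGLD) [1], adds noise to stochastic gradient descent (SGD) so that the weights move like a colloid in a heat bath. The imitation is imperfect at a finite learning rate, and the stationary distribution is biased.

Equilibrium is only one way for a physical system to hold a distribution in place. A swimming bacterium also maintains a steady density profile, by running and tumbling, and it produces entropy while doing so. Which strategy is available to an algorithm that sees only part of its energy landscape at each step?

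Adhikari *et al.* [2] brought the tools for this question into the study of training. Using a Fokker-Planck (FP) model, they described the circulation and entropy production of SGD. They then proposed to engineer an equilibrium at the posterior by minibatching without replacement. Within that model, and for a Gaussian posterior, their SGWORLD algorithm has a Kullback-Leibler (KL) error of order $\eta^6$. Later work has bounded the bias of reshuffled and noise-corrected samplers by powers of the step size [3–5] and has examined the irreversibility of optimizers [6]. Ref. [2] ends by asking whether being out of equilibrium might itself be useful.

Two families of exact minibatch methods are already known. Metropolis rules based on Poisson estimators [7, 8] obey detailed balance, but read a random number of examples with no small cap. Piecewise deterministic samplers [9, 10] read one example at a time, but are irreversible. The lower bounds we know of concern how much data a sampler needs in order to mix quickly [8, 11]. They do not say whether the irreversibility is necessary, or how small it can be made.

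Here we answer both questions for Markov samplers with a capped batch size and bounded gradients. An exact equilibrium requires half of the dataset at a step, and half is enough. Below a quarter of the dataset, we find the minimal worst-case entropy production of an exact sampler, up to a constant factor in the step length, and give an algorithm that attains it. Each additional example lowers the cost by a factor of order $\eta^2$. With a single example, the entropy produced per unit of diffusion time stays bounded away from zero as $\eta\to0$.

Sec. 2 defines the samplers and their entropy production. Sec. 3 describes a simple exact update and contrasts minibatching with and without replacement. Sec. 4 contains the main results, Theorems 3 and 4. The longer proofs are in Appendices A–D.

## 2 Theoretical Methods

### 2.1 Minibatch samplers

Let $\theta\in\mathbb R^N$ be the weights, and let $U_i(\theta)$ be the loss of the $i$th example plus the regularizer. In the normalization of Ref. [2], the total loss and the posterior are

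$$\mathcal L=\frac1M\sum_{i=1}^M U_i,\qquad \pi\propto e^{-\mathcal L}.$$

A dataset is **admissible** if each $U_i$ is $C^1$, $\sup|\nabla U_i|<G$, and $e^{-\mathcal L}$ is integrable.

A **batch-$m$ sampler**, $m\ge1$, is a Markov chain on $\mathbb R^N$ in which each step reads at most $m$ examples. They may be chosen randomly and adaptively, using fresh randomness. Reading example $i$ reveals the whole function $U_i$, and the sampler may know $M$ and $G$. We write $K(\theta,d\theta')$ for the resulting transition kernel. The sampler is **exact** if $\pi K=\pi$ for every admissible dataset.

Standing still is exact and costs nothing, so we also need a measure of motion. A sampler **has step $h$** if two conditions hold on every admissible dataset. First, $|\theta'-\theta|\le h$ always. Second, $|\theta'-\theta|\ge h/2$ with probability at least $1/20$ when $\theta\sim\pi$.

### 2.2 Stationary states and entropy production

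A distribution $P$ defines a one-step flux $F(d\theta,d\theta')=P(d\theta)K(\theta,d\theta')$. Its time reverse $F^\dagger$ is obtained by exchanging $\theta$ and $\theta'$. A stationary state is in **equilibrium** if $F=F^\dagger$. Its mean entropy production per step is [12]

$$\sigma=\int\log\frac{dF}{dF^\dagger}\,dF. \tag{1}$$

These definitions refer to the discrete algorithm, with no FP approximation. When $F$ and $F^\dagger$ have the same null sets, the sum of $\log(dF/dF^\dagger)$ along a stationary trajectory is the log-likelihood ratio of that trajectory and its reverse. It therefore satisfies the integral and detailed fluctuation theorems exactly.

For any sampler, exact or not, the **defect** $\delta$ is the total variation distance between $F$ and $F^\dagger$ when $P=\pi$. It vanishes precisely when the posterior is an equilibrium state.

**Box 1: Exact minibatch samplers**

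| Sampler | Examples per step | Entropy per step |
|---|---|---|
| Poisson-type Metropolis [7, 8] | random, no small cap | $0$ |
| Half-batch rule (Sec. 4.1) | at most $\lceil M/2\rceil$ | $0$ |
| Tumbling rule (Sec. 3.1) | $1$ | order $\eta$ |
| Padé rule (Sec. 4.3) | at most $m$ | $O(\eta^{2m-1})$, optimal for $m<M/4$ |

## 3 One example per step sustains the posterior out of equilibrium

### 3.1 Minibatching with replacement

The following **tumbling rule** has no momentum, no stored gradients and no rejection step.

1. Draw a fresh uniform minibatch of any size, and compute its mean gradient $g$ at $\theta$.
2. Draw $v$ uniformly from the sphere of radius $h$, and $\xi$ from the exponential distribution with mean one.
3. Move to $\theta-\xi v$ with probability $(1+v\cdot g)/2$, and to $\theta+\xi v$ otherwise.

Set $\eta=h^2/N$. The displacement has mean $-\eta g$ and second moment $2\eta I$, so this is SGD plus a particular zero-mean noise.

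Recall that $\pi$ has Poincaré constant $C_P$ if $\operatorname{Var}_\pi f\le C_P\langle|\nabla f|^2\rangle_\pi$ for all bounded Lipschitz $f$. Put $\tau=120(2+C_P/\eta)$. The *lazy* chain skips each step with probability $1/2$, and $P_t$ denotes its law after $t$ steps.

**Theorem 1.** *Let the dataset be admissible.*

*(a) If $hG\le1$, the tumbling rule preserves $\pi$. With $b=v\cdot\nabla\mathcal L(\theta)$ and $\theta\sim\pi$ independent of $v$,*

$$\sigma=\langle b\operatorname{artanh}b\rangle\ \ge\ \eta\,\langle|\nabla\mathcal L|^2\rangle_\pi .$$

*(b) If $hG\le1/2$ and $C_P<\infty$, then $\chi^2(P_t\|\pi)\le e^{-t/\tau}\chi^2(P_0\|\pi)$.*

*(c) Suppose only that $\eta G^2\le1/4$ and $C_P<\infty$, and clip $v\cdot g$ to $[-1/2,1/2]$. If $P_0\le\beta\pi$ and $\zeta=e^{-1/(8\eta G^2)}$, then*

$$\|P_t-\pi\|_{\rm TV}\le\sqrt\beta\,e^{-t/2\tau}+\beta\sqrt{\tau\zeta}+\beta t\zeta .$$

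In part (b), the chain converges at the Poincaré rate of the Langevin diffusion, up to a constant, with no residual bias. Part (c) allows a learning rate independent of $N$, at the price of an exponentially small error.

The mechanism behind exactness is that of Refs. [9, 10]: the rule is a velocity-jump process observed at its tumbles. Choosing a sign according to the gradient also appears in the Barker proposal [13]. High accuracy from stochastic queries has been obtained by rejection methods in Refs. [14, 15]. Here the rule serves as the simplest member of the class we wish to understand.

### 3.2 General gradient rules and minibatching without replacement

A **gradient rule** is an update $\theta'=\theta+\Delta$ in which $\Delta$ has a law $\nu_g$ depending only on the minibatch gradient $g$. We assume that $\nu_g$ is weakly continuous on $|g|<G$. SGD, SGLD and the tumbling rule are all of this form.

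As in Ref. [2], a batch consists of $m$ distinct examples. With replacement (WR), successive batches are independent. Without replacement (WOR), each epoch runs through a fresh random partition into $n=M/m$ batches.

**Theorem 2.** *Let $m<M$.*

*(a) A gradient rule is exact under WR if and only if there is a finite vector measure $\alpha$ such that*

$$\nu_g=\nu_0-g\cdot\alpha,\qquad \nabla\cdot\alpha=\delta_0-\nu_0, \tag{2}$$

*where $\delta_0$ is the point mass at the origin. Every such rule has $\int|\Delta|^2d\nu_0\le2/G^2$. The tumbling rule with $h=1/G$ attains equality.*

*(b) Suppose that $\sup_g\int e^{c|\Delta|}d\nu_g<\infty$ for some $c>0$. Suppose also that each $\nu_g$ gives positive mass to every set of positive volume in a fixed ball about the origin. If $n\ge3$, there is an admissible dataset whose posterior is not preserved by a WOR epoch.*

For a related discussion of the advantages of WOR, see Ref. [2]. Theorem 2 shows that the ranking reverses when the goal is exactness within this class of rules.

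SGWORLD has an end-of-epoch correction and lies outside the class, but it is not exact either. On the noiseless problem $U_i=\theta^2/2$, one epoch multiplies $\theta$ by $1-n\eta+O(\eta^3)$ and adds noise of variance $2n\eta$. The stationary variance is $1+n\eta/2+O(\eta^2)$. This gives a KL error of order $\eta^2$, a discretization effect that the FP calculation omits.

## 4 Results and Discussion

Our lower bounds follow a sampler through a family of nearby datasets. Fix an admissible *base* dataset and a $C^1$ function $\varphi:\mathbb R^N\to[0,1]$. The **tilted datasets** are

$$U_i+t_i\varphi,\qquad t\in[0,1]^M,$$

and we take $\varphi$ such that all of them are admissible. Write $\Delta\varphi=\varphi(\theta')-\varphi(\theta)$. The average $\langle\cdot\rangle_0$ is over one step on the base dataset, started from its posterior.

### 4.1 Equilibrium requires half of the data

**Theorem 3.**

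*(a) If $m<M/2$, the supremum $\delta_*$ of the defect of any batch-$m$ sampler over the tilted datasets satisfies*

$$\delta_*\ \ge\ \Big\langle\Big(\frac{|\Delta\varphi|}{60\,m}\Big)^{2m+1}\Big\rangle_0. \tag{3}$$

*In particular, if the posterior is an equilibrium state for every admissible dataset, the sampler started from it almost surely never moves.*

*(b) If $m\ge M/2$ and $hG\le1$, there is a batch-$m$ sampler with step $h$ for which every admissible posterior is an equilibrium state.*

*Proof of (b).* Propose a move in a uniform direction, with length uniform in $[0,h]$. Let $d_i=[U_i(\theta')-U_i(\theta)]/M$. Draw $S$ uniformly among the subsets of size $\lfloor M/2\rfloor$ or $\lceil M/2\rceil$, and accept with probability

$$\exp\Big(-1-\sum_{i\in S}d_i\Big)\in[e^{-2},1].$$

Since $S$ and its complement have the same law,

$$\big\langle e^{\sum_{i\in S}d_i}\big\rangle=e^{\mathcal L(\theta')-\mathcal L(\theta)}\big\langle e^{-\sum_{i\in S}d_i}\big\rangle .$$

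This is detailed balance. ∎

The idea behind (a) is that if $k$ examples are tilted, the averaged transition probabilities are polynomials of degree at most $m$ in $k$. Detailed balance asks for a ratio of two such polynomials to be exponential in $k$. This can hold at no more than $2m+1$ points. The averaging is the symmetrization of Minsky and Papert [16], and a similar halving occurs in quantum query complexity [17].

Eq. (3) also constrains samplers that are only approximately correct.

**Corollary.** *Let $m<M/2$. Suppose that on every tilted dataset the sampler has a stationary state within total variation $\varepsilon$ of the posterior, with entropy production at most $\sigma$. Then*

$$2\varepsilon+\sqrt{\sigma/2}\ \ge\ \big\langle(|\Delta\varphi|/60m)^{2m+1}\big\rangle_0 .$$

*If $\sigma=0$ and $\varepsilon<\frac12\operatorname{Var}_\pi\varphi$, the spectral gap on the base dataset is at most*

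$$\frac{(60m)^2(2\varepsilon)^{2/(2m+1)}+\varepsilon}{\operatorname{Var}_\pi\varphi}.$$

*Proof.* Replacing $\pi$ by the stationary state changes each of $F$ and $F^\dagger$ by at most $\varepsilon$. Pinsker's inequality then gives $\delta_*\le2\varepsilon+\sqrt{\sigma/2}$.

The gap is at most the stationary value of $\langle(\Delta\varphi)^2\rangle/(2\operatorname{Var}\varphi)$. Both the mean square and the variance are within $\varepsilon$ of their values under $\pi$. Jensen's inequality and Eq. (3) bound the mean square. ∎

At a fixed batch size, an equilibrium sampler must therefore slow down polynomially as it is made more accurate. Under a Poincaré inequality, the tumbling rule has zero bias and a fixed relaxation time. This is a provable benefit of being out of equilibrium.

### 4.2 The minimal entropy production

Exactness forces more dissipation than the corollary alone would suggest.

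**Theorem 4.** *Let $m<M/4$.*

*(a) Consider any exact batch-$m$ sampler. Let $\sigma_*$ and $\mu_4$ be the suprema of $\sigma$ and $\langle(\Delta\varphi)^4\rangle$ over the tilted datasets, each in its posterior state. If $\mu_4>0$, then*

$$\sigma_*\ \ge\ \frac{\langle|\Delta\varphi|^{2m+1}\rangle_0^2}{(400\,m)^{4m-2}\,\mu_4}. \tag{4}$$

*(b) Let $hG\le1/4$. Let $\sigma_{\min}$ be the infimum, over exact batch-$m$ samplers with step $h$, of the supremum of $\sigma$ over admissible datasets. Then*

$$\Big(\frac{c_N\,Gh}{m}\Big)^{4m-2}\le\ \sigma_{\min}\ \le\Big(\frac{C\,Gh}{m}\Big)^{4m-2}, \tag{5}$$

*where $c_N>0$ depends only on $N$, and $C$ is an absolute constant.*

One unit of diffusion time takes $1/\eta$ steps. At fixed $N$, $G$ and $m$, its minimal worst-case cost is thus of order $\eta^{2m-2}$. For $m=1$ this does not vanish with the learning rate, even though Langevin diffusion is reversible. Entropy production that survives a diffusion limit is known in physics as an entropic anomaly [18]. Theorem 4 shows that no exact single-example sampler avoids it.

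The proof shows that exactness lowers the degree of the *cumulative* flux, as a polynomial in the tilt, from $m$ to $m-1$. In effect, one example is spent on preserving the posterior. Only the remaining $m-1$ are available for restoring time-reversal symmetry.

### 4.3 An algorithm that attains the minimum

This accounting suggests a construction. Let $r=m-1$, and take the Padé polynomial [19]

$$Q(w)=\sum_{k=0}^{r}\binom rk\frac{(2r-k)!}{(2r)!}\,w^k,\qquad \frac{Q(w)}{Q(-w)}=e^w+O(w^{2r+1}).$$

The **Padé rule** proposes $\theta'=\theta+zu$, with $u$ a uniform unit vector and $z$ uniform in $[0,h]$. Define

$$w=\mathcal L(\theta)-\mathcal L(\theta'),\qquad g_0=u\cdot\nabla\mathcal L(\theta),\qquad g_1=u\cdot\nabla\mathcal L(\theta').$$

The acceptance probability is an unbiased estimate of

$$a=\frac Q2-\frac{h-z}{2}\big[g_0Q-(g_0+g_1)Q'\big]+\frac{(h-z)^2}{4}\,g_0g_1(Q''-Q'), \tag{6}$$

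with $Q$ and its derivatives evaluated at $w$.

Every monomial in Eq. (6) has at most $m$ factors among $w,g_0,g_1$. We draw $m$ independent uniform examples and evaluate the $j$th factor of each monomial on the $j$th example. Loss values can be avoided, since $-z\,u\cdot\nabla U_i$ at a uniform point of the segment is an unbiased estimate of $w$.

### 4.4 Scope of the bounds

The theorems concern a cap on the batch size. They are compatible with the small *mean* batch sizes of Refs. [7, 8]. They imply that an exact equilibrium sampler that moves must sometimes read half of the data.

Samplers that carry data-dependent memory between steps fall outside our definition. A momentum is harmless if its target law is symmetric and independent of both $\theta$ and the data. The proofs of Eqs. (3) and (4) then apply to the joint state, with the momentum flipped under time reversal.

The obstruction to equilibrium also applies to a fixed network. Take datasets made of copies of two examples, and let $\varphi$ be the difference of their losses. When the defect is zero, the proof of Theorem 3(a) needs no bound on $\varphi$ or on the gradients. It shows that, on the dataset containing only the first example, the sampler almost surely conserves $\varphi$.

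## 5 Conclusions

For Markov samplers with a capped batch size, exactness and equilibrium are compatible only when the cap reaches half of the dataset. With smaller batches the posterior can still be held exactly, but only as a nonequilibrium stationary state for some datasets. With bounded gradients and $m<M/4$, the least worst-case cost is of order $\eta^{2m-1}$ per step.

Several questions remain. For $M/4\le m<M/2$, our arguments place the exponent of $h$ between $4m-2$ and $4m+2$ without fixing it. We have not optimized the dependence on $N$. We also do not know whether Theorem 2(b) extends to rules that use more than one gradient per step. Finally, the step lengths here are set by a worst-case gradient bound, and we make no claim about practical speed on large networks.

## Appendix A: The tumbling rule

**Invariance.** The probabilities are affine in $g$, so averaging over the batch replaces $g$ by $\nabla\mathcal L$. For fixed $v$, the mass $\frac12(1-v\cdot\nabla\mathcal L)\pi$ is sent along $v$. Its density on arrival at $y$ is

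$$\frac12\int_0^\infty e^{-s}\big[(1-v\cdot\nabla\mathcal L)\pi\big](y-sv)\,ds=-\frac12\int_0^\infty\partial_s\big[e^{-s}\pi(y-sv)\big]ds=\frac{\pi(y)}2. \tag{A1}$$

The boundary term at infinity vanishes in $L^1(dy)$. The mass sent along $-v$ supplies the other half. The identity remains true when the weights $1\mp v\cdot\nabla\mathcal L$ can be negative.

**Entropy production.** Let $u=\pm v$ be the chosen vector. By Eq. (A1), $\theta'\sim\pi$ is independent of $u$, and $u$ is uniform. The pair $(\theta,u)$ has this same law reweighted by $1-u\cdot\nabla\mathcal L(\theta)$. The displacement determines $u$, so

$$\log\frac{dF}{dF^\dagger}=\mathcal L(\theta')-\mathcal L(\theta)+\log\frac{1-u\cdot\nabla\mathcal L(\theta)}{1+u\cdot\nabla\mathcal L(\theta')}.$$

The loss difference has mean zero, by stationarity applied to truncations of $\mathcal L$. Hence $\sigma=\langle(1-b)\log(1-b)-\log(1+b)\rangle$. The symmetry $b\to-b$ turns this into $\langle b\operatorname{artanh}b\rangle\ge\langle b^2\rangle$, which proves Theorem 1(a).

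**A variance inequality.** For bounded measurable $f$ and a uniform unit vector $e$, set

$$I(x)=\int_0^2\big\langle[f(x+she)-f(x)]^2\big\rangle_e\,ds .$$

Let $\bar f(x)$ be the mean of $f$ over the ball of radius $sh$ about $x$, averaged over $s\in[1,2]$. This function is Lipschitz, and the divergence theorem gives

$$\nabla\bar f(x)=\int_1^2\frac N{sh}\big\langle e\,[f(x+she)-f(x)]\big\rangle_e\,ds .$$

Since $|\langle e\psi\rangle|^2\le\langle\psi^2\rangle/N$, we get $|\nabla\bar f|^2\le I/\eta$.

In the average defining $\bar f$, the radius $\rho h$ has weight $\int_{\max(\rho,1)}^2N\rho^{N-1}s^{-N}ds\le2$. Thus $|\bar f-f|^2\le2I$, and

$$\operatorname{Var}_\pi f\le(2C_P/\eta+4)\langle I\rangle_\pi .$$

In parts (b) and (c), every direction has weight at least $1/2$, and $\xi$ has density at least $e^{-2}$ on $[0,2]$. Therefore, for one step from $\pi$,

$$\operatorname{Var}_\pi f\le\frac\tau4\big\langle[f(\theta')-f(\theta)]^2\big\rangle. \tag{A2}$$

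Truncation extends this to $L^2(\pi)$.

**Convergence.** If $K$ preserves $\pi$, the lazy chain maps a density $f$ relative to $\pi$ to $(f+K^*f)/2$. Since $K^*$ is a contraction,

$$\operatorname{Var}_\pi\frac{f+K^*f}2\le\operatorname{Var}_\pi f-\frac14\big\langle[f(\theta')-f(\theta)]^2\big\rangle. \tag{A3}$$

Eqs. (A2) and (A3) prove part (b).

For (c), use the spherical cap bound $\Pr(e_1>x)\le e^{-Nx^2/2}$ [20]. It gives

$$\big\langle(|v\cdot g|-\tfrac12)_+\big\rangle\le4\eta G^2\zeta\le\zeta .$$

By the signed version of Eq. (A1), the clipped kernel satisfies $\|\pi K-\pi\|_{\rm TV}\le\zeta$.

Follow $K$ by a maximal coupling of $\pi K$ to $\pi$. This defines a kernel $K'$ that preserves $\pi$. Started from $\pi$, it differs from $K$ with probability at most $\zeta$. The densities $f_t$ of the lazy $K'$ chain stay in $[0,\beta]$, so Eqs. (A2) and (A3) give

$$\operatorname{Var}f_{t+1}\le(1-1/\tau)\operatorname{Var}f_t+\beta^2\zeta/4 .$$

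Hence $\operatorname{Var}f_t\le\beta e^{-t/\tau}+\tau\beta^2\zeta/4$. The two chains separate within $t$ steps with probability at most $\beta t\zeta$, which proves (c). ∎

## Appendix B: Gradient rules

Throughout, let $\mathcal L_r=r\sqrt{1+|\theta|^2}$ for $0<r<G$. Its gradient ranges over the open ball of radius $r$.

**WR minibatching.** Fix a wave vector $k$ and put $\Phi(g)=\int e^{ik\cdot\Delta}d\nu_g-1$. Exactness says that

$$\big\langle e^{ik\cdot\theta}\Phi(g)\big\rangle=0 \tag{B1}$$

for all $k$, where the average is over $\theta\sim\pi$ and the batch.

Compare the dataset $U_i=\mathcal L_r$ with the one in which $U_1$ and $U_2$ are changed to $\mathcal L_r\pm mu$. The posteriors agree. A batch contains exactly one of these two examples with positive probability. Subtracting the two versions of Eq. (B1) gives

$$\int e^{ik\cdot\theta}\big[\Phi(\nabla\mathcal L_r+\nabla u)+\Phi(\nabla\mathcal L_r-\nabla u)-2\Phi(\nabla\mathcal L_r)\big]d\pi=0 .$$

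Take $u=\epsilon\chi(\theta)\sin(a\cdot\theta/\epsilon)$, with $a$ small and $\chi$ a smooth cutoff. Let $\epsilon\to0$, let $\chi$ tend to the indicator of a ball, and shrink the ball. We obtain

$$\frac1{2\pi}\int_0^{2\pi}\Phi(g+a\cos\omega)\,d\omega=\Phi(g)$$

for $|g|<r$ and all small $a$. Mollifying and expanding in $a$ shows that the Hessian of $\Phi$ vanishes. Since $r<G$ and $k$ are arbitrary, $\nu_g=\nu_0-g\cdot\alpha$ for a finite vector measure $\alpha$.

For a rule of this form, integration by parts reduces Eq. (B1) to

$$\hat\pi(k)\,\big[\hat\nu_0(k)-1-ik\cdot\hat\alpha(k)\big]=0,$$

where hats denote Fourier transforms. For $\mathcal L_r$, the function $\hat\pi$ is real analytic, and so is nonzero on a dense set. Exactness is therefore equivalent to Eq. (2).

Positivity of all $\nu_g$ gives $|\alpha|\le\nu_0/G$. For bounded $C^1$ functions $\psi$ with bounded gradient, Eq. (2) then yields

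$$\int\psi\,d\nu_0-\psi(0)\le G^{-1}\int|\nabla\psi|\,d\nu_0 .$$

Approximating $\psi=|\Delta|$ gives $\int|\Delta|\,d\nu_0\le1/G$. Approximating $\psi=|\Delta|^2$ then gives $\int|\Delta|^2d\nu_0\le2/G^2$. This proves Theorem 2(a).

**WOR minibatching.** Suppose that an epoch preserves every admissible posterior. For $|\lambda|<\min(c,G/4)$, define

$$f_\lambda(a)=\log\int e^{\lambda\cdot\Delta}\,d\nu_{\lambda+a}.$$

Take $U_i=(\lambda+ma_i)\cdot\theta+\rho(\theta)$, with $\sum_i a_i=0$ and $m|a_i|\le G/4$. Here $\rho\ge0$ is radial and vanishes on a ball of radius $R$. Its slope is at most $G/4$, with equality far away.

Test invariance against a continuous function $\psi$ of compact support. Uniformly in $R$, the expected value of $\psi$ after an epoch from $\theta$ is $O(e^{-c|\theta|})$. We can therefore let $R\to\infty$ by dominated convergence. The limiting steps have laws independent of position and preserve $e^{-\lambda\cdot\theta}d\theta$. Hence

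$$\Big\langle\exp\sum_{B}f_\lambda\Big(\sum_{i\in B}a_i\Big)\Big\rangle=1,$$

where $B$ runs over the batches of a random partition. We apply this identity three times.

- With all $a_i=0$, it gives $f_\lambda(0)=0$.
- With nonzero entries $(a,-a)$, it shows that $f_\lambda$ is odd.
- With nonzero entries $(a,a',-a-a')$, any partition that joins two of them contributes $1$, by oddness. Since $n\ge3$, all three are separated with positive probability. Thus $f_\lambda(a+a')=f_\lambda(a)+f_\lambda(a')$.

By continuity, $f_\lambda(a)=A(\lambda)\cdot a$ for $|a|\le G/(8m)$.

Now take all $U_i=\mathcal L_r$, with $r<\min(c,G/(16m))$. An epoch is then $K^n$. This kernel is Lebesgue irreducible by hypothesis, so it has at most one invariant probability. Both $\pi$ and $\pi K$ are invariant, so $\pi K=\pi$.

Testing with $e^{\lambda\cdot\theta}$ for $|\lambda|<r$ gives

$$\big\langle e^{A(\lambda)\cdot(\nabla\mathcal L_r-\lambda)}\big\rangle=1$$

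under the law proportional to $e^{\lambda\cdot\theta}\pi$. Under this law the exponent has mean zero, by integration by parts. Strict Jensen's inequality forces $A(\lambda)=0$. Then $\int e^{\lambda\cdot\Delta}d\nu_0=1$ for all small $\lambda$, so $\nu_0=\delta_0$. This contradicts the hypothesis. ∎

## Appendix C: Lower bounds

### C.1 Polynomial structure

Say that a function of $t=(t_1,\dots,t_M)$ has **order at most $m$** if it is a sum of terms that each involve at most $m$ coordinates. Restrict the tilts $t_i$ to a finite set. Given $\theta$ and the sampler's randomness, a step is a decision tree of depth at most $m$. The kernel $K_t$ therefore has order at most $m$. So does its average $\bar K_t$ over permutations of $t$.

Let $t\in\{0,1\}^M$ have $k$ ones. A product of $l$ distinct coordinates averages to $\binom kl/\binom Ml$, a polynomial of degree $l$ in $k$. With $\pi$ the base posterior and $p=k/M$, it follows that

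$$A_p(d\theta,d\theta')=\pi(d\theta)\,\bar K_t(\theta,d\theta')$$

is a polynomial in $p$ of degree at most $m$, whose coefficients are finite signed measures. We extend it to all complex $p$.

All datasets with $k$ tilted examples share the posterior $Z_p^{-1}e^{-p\varphi}\pi$, where $Z_p\le1$. Their average flux is

$$F_p=Z_p^{-1}e^{-p\varphi(\theta)}A_p. \tag{C1}$$

We use the nodes $p_j=js$, where $s=\lfloor M/(2m+1)\rfloor/M$. For $M\ge2m+1$ we have $1/(6m)\le s\le1/3$. Therefore

$$|1-e^{-sx}|\ge\frac{|x|}{7.5\,m}\qquad(|x|\le1). \tag{C2}$$

**Lemma 1.** *Let $A,B$ be polynomials of degree at most $r$, let $0<q\le2$, and put $e_j=A(j)-q^jB(j)$. Then*

$$|1-q|^{2r+1}|A(0)|\le\sum_{j=0}^{2r+1}c_j|e_j|,$$

*where the $c_j\ge0$ depend only on $r$ and sum to at most $3\cdot24^r$.*

*Proof.* Let $T$ be the shift $j\to j+1$, and set

$$\mathcal D=\sum_{l=0}^r(-1)^l\binom{r+l}{l}(1-q)^{r-l}(T-1)^l\,(T-q)^{r+1}.$$

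The last factor annihilates $q^jB(j)$. On polynomials of degree at most $r$ we have $(T-1)^{r+1}=0$. The binomial series for $[(1-q)+(T-1)]^{-r-1}$ then shows that $\mathcal D$ acts on them as $(1-q)^{2r+1}$. Hence, for every $q>0$,

$$(1-q)^{2r+1}A(0)=(\mathcal De)_0 .$$

For $q\le2$, the coefficients of $\mathcal D$ are dominated by those of $\sum_l\binom{r+l}l(T+1)^l(T+2)^{r+1}$. These sum to at most $\binom{2r+1}r2^r3^{r+1}\le3\cdot24^r$. ∎

### C.2 Proof of Theorem 3(a)

Put $q=e^{-s\Delta\varphi}$. By Eq. (C1),

$$A_{p_j}-q^jA^\dagger_{p_j}=Z_{p_j}e^{p_j\varphi(\theta)}\big(F_{p_j}-F^\dagger_{p_j}\big).$$

By convexity, the right side has total absolute mass at most $2e\delta_*$. Take densities with respect to a common dominating measure, apply Lemma 1 pointwise with $r=m$, and integrate:

$$\langle|1-q|^{2m+1}\rangle_0\le6e\cdot24^m\,\delta_*\le8^{2m+1}\delta_* .$$

Eq. (C2) now gives Eq. (3).

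If every defect vanishes, apply Eq. (3) to countably many functions $\varphi$ that separate points and have small gradients. It follows that $\theta'=\theta$ almost surely. ∎

### C.3 Exactness at fractional tilts

So far, $p$ has a meaning only at multiples of $1/M$. The next lemma extends exactness to all $p$. Evaluating symmetrized polynomials at a fractional count is a device from proof complexity [21].

**Lemma 2.** *Let $\Lambda=\{0,1/L,\dots,1\}$ with $L\ge2$, and let $\kappa\in[2m,M-2m]$ be a multiple of $1/L$. Suppose that $\Gamma:\Lambda^M\to\mathbb R$ is symmetric, has order at most $m$, and vanishes whenever $\sum t_i=\kappa$. Then*

$$\Gamma=\Big(\sum_i t_i-\kappa\Big)\Gamma',$$

*where $\Gamma'$ is symmetric and has order at most $m-1$.*

*Proof.* We use induction on $m$. For $m=0$, the function $\Gamma$ is a constant and hence zero. Otherwise write $\Gamma=\sum\gamma(t_{i_1},\dots,t_{i_m})$, summed over distinct indices, with $\gamma$ symmetric.

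Choose interior points $a_1,\dots,a_m$ of $\Lambda$, and $m$ disjoint pairs of coordinates. Set the $l$th pair to either $(a_l,a_l)$ or $(a_l-1/L,\,a_l+1/L)$. Fix the other $M-2m$ coordinates so that the total is $\kappa$. The range of $\kappa$ makes this possible.

Take the alternating sum of $\Gamma$ over these $2^m$ configurations. Every term that misses a pair cancels. What remains is

$$m!\,D_1\cdots D_m\gamma(a_1,\dots,a_m)=0,$$

where $D_l$ is the second difference in the $l$th argument.

The kernel of a tensor product of linear maps is the sum of the kernels in each factor. So $\gamma$ is a sum of terms that are each affine in one argument. Because $\Gamma$ sums over all orderings, we may replace $\gamma$ by

$$t_1\,g(t_2,\dots,t_m)+\tilde g(t_2,\dots,t_m).$$

Subtract $(\sum t_i-\kappa)\sum g(t_{i_2},\dots,t_{i_m})$ from $\Gamma$, again summing over distinct indices. The remainder is symmetric, has order at most $m-1$, and vanishes when $\sum t_i=\kappa$. The induction hypothesis applies to it. ∎

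Now let the sampler be exact, with $M>4m$. Fix a bounded measurable $\psi$ and a rational $\kappa\in[2m,M-2m]$. Put $p=\kappa/M$ and

$$\Gamma(t)=\int e^{-p\varphi(\theta)}\,[\psi(\theta')-\psi(\theta)]\,\pi(d\theta)\bar K_t(\theta,d\theta').$$

Exactness makes $\Gamma$ vanish when $\sum t_i=\kappa$. By Lemma 2, the polynomial in $k$ that gives $\Gamma$ on Boolean points is divisible by $k-\kappa$. That is,

$$\int e^{-p\varphi(\theta)}\,[\psi(\theta')-\psi(\theta)]\,dA_p=0. \tag{C3}$$

The left side is entire in $p$ and vanishes at the rationals of an interval. Eq. (C3) therefore holds for every complex $p$.

### C.4 Proof of the lower bounds in Theorem 4

Write $X=\varphi(\theta)$ and $Y=\varphi(\theta')$. For $0\le x<y\le1$, define the cumulative fluxes

$$W_+(p)=\int_{X\le x,\ Y>y}e^{p(x-X)}dA_p,\qquad W_-(p)=\int_{X>y,\ Y\le x}e^{p(y-X)}dA_p .$$

**Both are polynomials of degree at most $m-1$.** Eq. (C3) with $\psi=1_{\varphi>y}$ gives a second formula,

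$$W_+(p)=-\int_{X>x}e^{p(x-X)}\big(1_{Y>y}-1_{X>y}\big)\,dA_p .$$

The definition shows that $W_+=O(1+|p|^m)$ for $\operatorname{Re}p\le0$. The second formula gives the same bound for $\operatorname{Re}p\ge0$. By Liouville's theorem, $W_+$ is a polynomial of degree at most $m$. By dominated convergence, the second formula is $o(p^m)$ as $p\to+\infty$, so the degree is at most $m-1$.

For $W_-$, use $\psi=1_{\varphi\le x}$ and split the integral at $X=y$. Here it is the definition that is $o(p^m)$ as $p\to+\infty$.

**Comparison with the reversed flux.** Put $q=e^{-s(y-x)}$ and $E_j=|F_{p_j}-F_{p_j}^\dagger|$. By Eq. (C1), both

$$|W_+(p_j)-q^jW_-(p_j)|\qquad\text{and}\qquad|W_-(p_j)-q^{-j}W_+(p_j)|$$

are at most $e\,E_j(X\le x,\ Y>y)$.

Apply Lemma 1 with $r=m-1$ to each, use Eq. (C2), and integrate over $x<y$. For a jump of length $d$, the integral of $(y-x)^l$ over the pairs it straddles is $d^{\,l+2}/[(l+1)(l+2)]$. Adding the two inequalities gives

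$$\frac{\langle|\Delta\varphi|^{2m+1}\rangle_0}{2m(2m+1)(7.5m)^{2m-1}}\le3e\cdot24^{m-1}\max_j\frac12\int(\Delta\varphi)^2\,dE_j. \tag{C4}$$

For each tilted dataset, the inequality $(a-b)\log(a/b)\ge2(a-b)^2/(a+b)$ gives

$$\sigma\ge\int\frac{(dF-dF^\dagger)^2}{dF+dF^\dagger}.$$

By Cauchy–Schwarz, $\frac12\int(\Delta\varphi)^2\,d|F-F^\dagger|\le\sqrt{\sigma_*\mu_4}$. By convexity, the same bound holds for $E_j$. Since $2m(2m+1)\cdot3e\cdot24^{m-1}\le49^{2m-1}$, Eq. (C4) implies Eq. (4).

**Samplers with step $h$.** Take the base dataset $U_i=\frac G4\sqrt{1+|\theta|^2}$, and let $\varphi=\frac12[1+\sin(G\theta_\gamma+\omega)]$. Then $\mu_4\le(Gh)^4$, and

$$|\Delta\varphi|=\Big|\sin\frac{G(\theta'_\gamma-\theta_\gamma)}2\Big|\,\Big|\cos\Big(\frac{G(\theta'_\gamma+\theta_\gamma)}2+\omega\Big)\Big| .$$

With probability at least $1/20$, some coordinate moves by at least $h/(2\sqrt N)$. The base dynamics does not depend on $\gamma$ or $\omega$. Averaging over both shows that some choice satisfies

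$$\langle|\Delta\varphi|^{2m+1}\rangle_0\ge\frac1{30N}\Big(\frac{Gh}{10\sqrt N}\Big)^{2m+1}.$$

Eq. (4) now gives the lower bound in Eq. (5). ∎

## Appendix D: The Padé rule

**The rule is well defined.** The $k$th coefficient of $Q$ is at most $2^{-k}/k!$. Each estimate of $w$, $hg_0$ or $hg_1$ has magnitude at most $Gh\le1/4$. Bounding Eq. (6) term by term, the estimate of $a$ differs from $1/2$ by at most

$$\tfrac12(e^{1/8}-1)+\tfrac14e^{1/8}+\tfrac3{256}e^{1/8}<0.4 .$$

It is therefore a probability in $[0.1,0.9]$, and the sampler has step $h$.

**Exactness.** Condition on the axis $\pm u$ and on a line parallel to it. Let $x,y$ be coordinates on that line, and let $U$ be the restriction of $\mathcal L$. Define

$$k(z)=\frac{(h-|z|)_+^2}{8h},\qquad S(x,y)=e^{-U(x)}\,k(y-x)\,Q\big(U(x)-U(y)\big).$$

In the sense of distributions, $k''=\frac1{4h}1_{|z|<h}-\frac12\delta_0$. Differentiation gives

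$$-e^{U(x)}\partial_x\partial_yS=k''Q+k'\big[U'(x)Q-(U'(x)+U'(y))Q'\big]+k\,U'(x)U'(y)(Q''-Q').$$

Comparing with Eq. (6),

$$e^{-U(x)}\delta_0(y-x)-\partial_x\partial_yS=e^{-U(x)}\Big[\tfrac12\delta_0(y-x)+\frac{a}{2h}1_{|y-x|<h}\Big]. \tag{D1}$$

Since $S$ vanishes for $|y-x|>h$, both marginals of $\partial_x\partial_yS$ are zero. Both marginals of Eq. (D1) therefore equal $e^{-U}$. The first marginal shows that the rejection probability is $1/2$, so Eq. (D1) is the unnormalized flux of the algorithm. The second shows that $e^{-U}$ is preserved. Integrating over lines and axes gives $\pi K=\pi$.

**Entropy production.** The difference $S(x,y)-S(y,x)$ has the same form as $S$, with $Q$ replaced by the Padé remainder [19]

$$\mathcal R(w)=Q(w)-e^wQ(-w)=\frac{(-1)^{r+1}w^{2r+1}}{(2r)!}\int_0^1e^{wt}t^r(1-t)^r\,dt .$$

On the complex disc $|w|\le2Gh$ we have

$$|\mathcal R|\le\rho:=\frac{e\,(2Gh)^{2m-1}}{(2m-1)!}.$$

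For $|w|\le Gh$, Cauchy's estimates give $|\mathcal R'|\le\rho/(Gh)$ and $|\mathcal R''|\le2\rho/(Gh)^2$. With $\mathcal R$ in place of $Q$, Eq. (6) thus has magnitude at most $3\rho$.

Since $a\ge0.1$, it follows that $|F-F^\dagger|\le30\rho F$. By symmetry, $|F-F^\dagger|\le30\rho F^\dagger$ as well. Therefore

$$\sigma=\frac12\int(dF-dF^\dagger)\log\frac{dF}{dF^\dagger}\le\frac{(30\rho)^2}2\le\Big(\frac{C\,Gh}m\Big)^{4m-2}.$$

This is the upper bound in Eq. (5), and completes the proof of Theorem 4. ∎
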